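# Confidence bands without bias conditions for the conditional hazard function of functional data in Box–Cox transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence bands for the hazard function of an uncensored response $Y$ given a functional variable $X$, when no hypothesis controls the bias. The conditional law follows a Box–Cox transformation model with an unknown parameter $\gamma$ in a bounded range and an unspecified baseline. The covariate effect is an arbitrary measurable function, subject to known bounds. Starting from any preliminary estimator, such as the local linear one, we construct a band for the ratio of the conditional to the marginal hazard. For every sample size, it covers at a new random curve, simultaneously in time. If $\gamma\notin\{0,1\}$ and the covariate effect is not constant, its width on bounded time ranges is $O_P(D_n+n^{-1/4})$, where $D_n$ is the actual $L^2$ error of the preliminary estimator. For a non-atomic covariate and an effect strictly inside its bounds, the term $n^{-1/4}$ cannot be improved, and both exclusions are necessary. A valid band then has width at least of order $(\log n)^{-1/2}$ under proportional hazards ($\gamma=1$), and it does not shrink under proportional odds ($\gamma=0$).

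AMS Subject Classification: 62G15, 62G20, 62N02, 62R10.

Key words and phrases: Functional data, Conditional hazard function, Distribution-free inference, Transformation model, Frailty.

## 1. INTRODUCTION

Nonparametric estimators with a curve as covariate average over a neighbourhood of that curve (Ferraty and Vieu [11]). In infinite dimension, such a neighbourhood contains data only if it is wide. The optimal rates are then typically logarithmic, and the error is mostly bias (see Chagny and Roche [6]).

For the conditional hazard function, the kernel estimator was studied by Ferraty et al. [10]. Bouanani, Guendouzi and Chemikh [4] consider its local linear version, based on Barrientos-Marin et al. [3] and Demongeot et al. [8]. They derive confidence intervals from a normal limit, under the hypothesis that the bias is negligible. This hypothesis can easily fail. In their simulation, the locating functions use second derivatives and so ignore the linear trend of the curves, although the response depends on that trend. We ask whether the data can bound the bias, so that the hypothesis can be dropped.

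The general answers are negative. Confidence intervals do not adapt to unknown smoothness (Low [19]). With a non-atomic covariate, distribution-free intervals for a regression function cannot shrink (Barber [2], Lee and Barber [15]). The reason is that a rough covariate effect looks like unobserved heterogeneity, which survival data do not identify without structure (Liu [18]). The identification theorem of Elbers and Ridder [9] and the inference of Kosorok et al. [14] take the heterogeneity independent of the covariates. The error of a smoother has no such property. Work on Cox models with curves or metric objects, such as Qu et al. [22] and Luo et al. [20], prescribes the form of the covariate effect.

There is one classical positive answer. In regression with *known* noise variance, the loss of an estimator can be estimated. This gives confidence balls whose radius is of the order of the actual error plus $n^{-1/4}$ (Li [17]; see also Robins and van der Vaart [23]). It breaks down when the variance is unknown (Baraud [1]). An unspecified baseline is an unknown monotone transformation of the response, so one would expect the same breakdown here.

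We show that it does not occur in the Box–Cox family of survival models (see Zeng and Lin [24]), apart from two values of the parameter. Both the baseline and the parameter $\gamma$ are unknown. For $\gamma\notin\{0,1\}$ and a non-constant covariate effect with known bounds, we obtain the width of the known-variance problem. No smoothness in $x$, small ball condition or bandwidth condition is needed. As in [2] and Cai et al. [5], coverage is averaged over the covariate. The two exceptions are the proportional hazards and proportional odds models, for which we prove that polynomial width is impossible with a non-atomic covariate. To our knowledge, bands of polynomial width that are valid for all bounded measurable effects of a non-atomic covariate were not known in a transformation model with unspecified baseline.

Section 2 defines the model and the band, and Section 3 lists the hypotheses. The upper and lower bounds are in Section 4. Section 5 passes from the relative hazard to the hazard itself, and Section 6 concludes. The lemmas are proved in Section 7.

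## 2. MODEL AND ESTIMATOR

Let $(X_i,Y_i)$, $1\le i\le 2n$, be independent copies of $(X,Y)\in\mathfrak F\times\mathbb R$, where $\mathfrak F$ is any measurable space. Let $X_0$ be a further independent copy of $X$. For $s\ge0$ put
$$S_\gamma(s)=\exp\Big(-\frac{(1+s)^\gamma-1}{\gamma}\Big)\quad(\gamma>0),\qquad S_0(s)=\frac1{1+s}.$$
A *baseline* is a nondecreasing, locally absolutely continuous function $\Lambda$ on $\mathbb R$ with $\Lambda(-\infty)=0$ and $\Lambda(+\infty)=\infty$. The model is
$$1-L^x(y):=\mathbb P(Y>y\mid X=x)=S_{\gamma_0}\big(r(x)\Lambda_0(y)\big),\tag{1}$$
so that the conditional hazard function is
$$h^x(y)=\Lambda_0'(y)\,r(x)\,\big(1+r(x)\Lambda_0(y)\big)^{\gamma_0-1}.$$
The case $\gamma_0=1$ is proportional hazards and $\gamma_0=0$ is proportional odds. The values in between correspond to the frailty laws of Hougaard [12].

We fix a reference time $y_0$, normalize $\Lambda_0(y_0)=1$, and write
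$$p(x)=1-L^x(y_0),\qquad \Phi_\gamma(u,p)=S_\gamma\big(uS_\gamma^{-1}(p)\big).$$
Then (1) equals $\Phi_{\gamma_0}(\Lambda_0(y),p(x))$. The function $\Phi$ is smooth in $(\gamma,u,p)\in[0,\infty)^2\times(0,1)$, with $\partial_u\Phi<0$ and $\Phi_\gamma(1,p)=p$.

Let $h$ be the marginal hazard function of $Y$. Our target is the relative hazard
$$R^x(y)=h^x(y)/h(y),$$
which carries all the dependence on the curve. We fix a compact interval $I\subset(0,1)$ that contains the values of $p$, and an upper bound $\bar\gamma$ for $\gamma_0$.

**The preliminary estimator.** From the observations $i>n$, compute any estimator $\widehat p:\mathfrak F\to I$ of $p$. An example is the projection on $I$ of $1-\widehat L^x(y_0)$, where $\widehat L^x$ is the local linear estimator of [4, 8], with an arbitrary value where it is undefined. Its bandwidths and locating functions may be chosen in any way from these observations. Its actual error, bias included, is
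$$D_n=\Big(\int(\widehat p-p)^2\,d\mathbb P_X\Big)^{1/2}.$$
With the other observations, form
$$F_n(z,y)=\frac1n\sum_{i=1}^n\mathbb 1\{\widehat p(X_i)\le z,\ Y_i>y\}.$$

**The band.** A *candidate* is a triple $\vartheta=(\gamma,\Lambda,Q)$. Here $\gamma\in[0,\bar\gamma]$, $\Lambda$ is a baseline with $\Lambda(y_0)=1$, and $Q$ is the law of a pair $(Z,W)\in I^2$. One should read $Z$ as the estimated and $W$ as the true survival probability of an individual. Writing $Q[\cdot]$ for expectation, set
$$F_\vartheta(z,y)=Q\big[\mathbb 1\{Z\le z\}\,\Phi_\gamma(\Lambda(y),W)\big],\qquad D(\vartheta)^2=Q\big[(W-Z)^2\big],$$
$$M_\vartheta(u)=Q\big[\Phi_\gamma(u,W)\big],\qquad R_\vartheta(p,y)=\frac{\partial_u\log\Phi_\gamma(u,p)}{\partial_u\log M_\vartheta(u)}\bigg|_{u=\Lambda(y)}.$$
Given $\widehat p$, the true candidate is $\vartheta_0=(\gamma_0,\Lambda_0,Q_0)$, where $Q_0$ is the law of $(\widehat p(X),p(X))$. It satisfies $D(\vartheta_0)=D_n$ and $R^x(y)=R_{\vartheta_0}(p(x),y)$. The last formula also defines $R^x(y)$ where $h(y)$ vanishes or is undefined.

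By Kiefer and Wolfowitz [13], for each $\varepsilon>0$ there is a constant $k_\varepsilon$, independent of $n$ and of the law, such that
$$\mathbb P\big(\|F_n-F_{\vartheta_0}\|_\infty>k_\varepsilon n^{-1/2}\ \big|\ \widehat p\big)\le\varepsilon.\tag{2}$$
Fix $\xi\in(0,1)$, and put $\delta_n=k_{\xi/2}\,n^{-1/2}$ and $\Theta_n=\{\vartheta:\|F_n-F_\vartheta\|_\infty\le\delta_n\}$. The band $B_n(x,y)$ is the smallest closed interval containing
$$\Big\{R_\vartheta(p,y):\ \vartheta\in\Theta_n,\ p\in I,\ |p-\widehat p(x)|\le\sqrt{2/\xi}\;D(\vartheta)\Big\}.$$

## 3. HYPOTHESES AND NOTATIONS

The length of an interval $B$ is $|B|$. The letters $c$ and $C$ denote positive constants that may change from line to line. A dot denotes the derivative in $\gamma$.

**(H1): On the model.** Equation (1) holds with $\gamma_0\in[0,\bar\gamma]$, a baseline with $\Lambda_0(y_0)=1$, and a measurable $r$ such that $p$ takes its values in $I$.

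Only $y_0$, $I$ and $\bar\gamma$ are known. This is the only hypothesis used for coverage.

**(H2): On non-degeneracy.** For some $\eta>0$, we have $\gamma_0\ge\eta$, $|\gamma_0-1|\ge\eta$ and $\operatorname{Var}p(X)\ge\eta$.

This is used for the width. The band does not depend on $\eta$.

**(H3): On the covariate.** The law of $X$ is non-atomic, and $p$ takes its values in a compact subset of the interior of $I$.

This is used for the lower bounds.

**(H4): On the marginal law.** The density $g$ of $Y$ is $\ell$-Lipschitz on $[y_1,\infty)$, with $\ell$ and $y_1$ known.

This is used only in Section 5.

## 4. MAIN RESULTS

**Theorem 1.** *(i) Under (H1), for every $n$ and every preliminary estimator,*
$$\mathbb P\big(R^{X_0}(y)\in B_n(X_0,y)\ \text{for all }y\big)\ge1-\xi.$$
*(ii) Under (H1)–(H2), for every $\varepsilon>0$ there are $C$ and $n_0$, depending only on $(\varepsilon,\xi,\eta,I,\bar\gamma)$, such that for $n\ge n_0$, with probability at least $1-\varepsilon$,*
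$$\sup_{x\in\mathfrak F}\ \sup_{y:\ \mathbb P(Y>y)\ge\eta}|B_n(x,y)|\le C\big(D_n+n^{-1/4}\big),\qquad \sup_{\vartheta\in\Theta_n}|\gamma-\gamma_0|\le C\big(D_n^2+n^{-1/2}\big).$$

**Theorem 2.** *Let $\mathbb P$ satisfy (H1) and (H3), and fix $y$. Let $J_n(x)$ be closed intervals computed from the sample. Suppose that $J_n(X_0)$ contains $R^{X_0}(y)$ with probability at least $1-\xi$ under every law that satisfies (H1) with the same $\gamma_0$ and the same law of $X$ as $\mathbb P$. Then there is $c>0$ such that, for all large $n$,*
$$\mathbb P\big(|J_n(X_0)|\ge c\,\omega_n\big)\ge\frac{1-\xi}2,$$
*where one may take*

- *(a) $\omega_n=n^{-1/4}$ if $\gamma_0>0$;*
- *(b) $\omega_n=(\log n)^{-1/2}$ if $\gamma_0=1$;*
- *(c) $\omega_n=1$ if $\gamma_0=0$, or if $p(X)$ is almost surely constant.*

**Remark 1.** The intervals in Theorem 2 may be designed for $\mathbb P$. For example, they may use the function $p$ of $\mathbb P$ as a fixed preliminary estimator, so that $D_n=0$ under $\mathbb P$. Under (H1) and (H3), the two theorems therefore give a characterization: a valid band of polynomially small width at $\mathbb P$ exists if and only if $\gamma_0\notin\{0,1\}$ and $p(X)$ is not constant. The best order is then $n^{-1/4}$.

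Theorem 1 rests on the following inequality. It says that a candidate that fits the data cannot attribute to the estimator an error of larger order than the true one, up to the error of fit.

**Lemma 1.** *There is $C=C(\eta,I,\bar\gamma)$ with the following property. Let $\vartheta_0=(\gamma_0,\Lambda_0,Q_0)$ be a candidate with $\gamma_0\ge\eta$, $|\gamma_0-1|\ge\eta$ and $\operatorname{Var}_{Q_0}W\ge\eta$. Then every candidate $\vartheta$ satisfies*
$$D(\vartheta)^2+|\gamma-\gamma_0|\le C\big(D(\vartheta_0)^2+\|F_\vartheta-F_{\vartheta_0}\|_\infty\big).$$

Lemma 1 is deduced from the next two lemmas. They show that one change of time cannot imitate mixing at two different levels of risk, either exactly or to first order. In both, measures are finite, nonnegative and compactly supported in $(0,\infty)$.

**Lemma 2.** *Let $\gamma_0>0$, $\gamma_0\ne1$ and $\gamma\ge0$, and let $v_1\ne v_2$ be positive. Suppose that probability measures $\mu_1,\mu_2$ and a positive function $\psi$ satisfy*
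$$S_{\gamma_0}(v_j\psi(u))=\int S_\gamma(tu)\,\mu_j(dt)\qquad(u>0,\ j=1,2).$$
*Then $\gamma=\gamma_0$, and $\mu_1,\mu_2$ are point masses.*

**Lemma 3.** *Let $S=S_\gamma$ with $\gamma>0$, $\gamma\ne1$, and put*
$$K(u;v,t)=\frac{S(tu)-S(vu)-(t-v)uS'(vu)}{(t-v)^2}=u^2\int_0^1(1-s)\,S''\big((v+s(t-v))u\big)\,ds.$$
*Let $0<v_1<v_2$, let $\nu_1,\nu_2$ be measures, and let $\beta_1,\beta_2,d$ be real. Define*
$$N_j(u)=\int K(u;v_j,t)\,\nu_j(dt)+\beta_j\,uS'(v_ju)+d\,\dot S(v_ju),\qquad A_j(u)=\frac{N_j(u)}{v_jS'(v_ju)}.$$
*If $A_1=A_2$ on $(0,\infty)$, then $\nu_1=\nu_2=0$ and $d=0$.*

**Proof of Theorem 1.** We condition on $\widehat p$.

(i) By (2), $\vartheta_0\in\Theta_n$ with probability at least $1-\xi/2$. By Chebyshev's inequality, $|p(X_0)-\widehat p(X_0)|\le\sqrt{2/\xi}\,D(\vartheta_0)$ with probability at least $1-\xi/2$. When both events occur, the band covers at every $y$.

(ii) With probability at least $1-\varepsilon$, every $\vartheta\in\Theta_n$ satisfies
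$$\delta:=\|F_\vartheta-F_{\vartheta_0}\|_\infty\le(k_\varepsilon+k_{\xi/2})\,n^{-1/2}.$$
Choose $n_0$ so that the right side is at most $\eta/2$. Lemma 1 gives the bound on $\gamma$. With $\Delta=D_n+n^{-1/4}$, it also gives $D(\vartheta)+|\gamma-\gamma_0|+\delta\le C\Delta$.

Let $\mathbb P(Y>y)\ge\eta$. We have
$$|M_\vartheta(\Lambda(y))-M_{\vartheta_0}(\Lambda_0(y))|\le\delta,\tag{3}$$
so both terms are at least $\eta/2$. As $u\to\infty$, $\Phi_\gamma(u,p)\to0$ uniformly over $[0,\bar\gamma]\times I$. Hence $\Lambda(y)$ and $\Lambda_0(y)$ lie in a fixed interval $[0,U]$.

On $[0,U]$ we have $|M_\vartheta-M_{\vartheta_0}|+|M'_\vartheta-M'_{\vartheta_0}|\le C\Delta$. Indeed, replacing $W$ by $Z$ and $\gamma$ by $\gamma_0$ changes these functions by at most $C\Delta$, and the two laws of $Z$ are at Kolmogorov distance at most $\delta$. Moreover, $M_\vartheta$ and $|M_\vartheta'|$ are bounded below on $[0,U]$, uniformly over all candidates. So (3) gives $|\Lambda(y)-\Lambda_0(y)|\le C\Delta$. By smoothness of $\Phi$,
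$$|R_\vartheta(p,y)-R_{\vartheta_0}(\widehat p(x),y)|\le C\big(\Delta+|p-\widehat p(x)|\big).$$
For the values of $p$ used in $B_n(x,y)$, the right side is at most $C\Delta$. ∎

For Theorem 2 we use the following lemma. Its proof adapts the randomization argument of [2, 15].

**Lemma 4.** *In the setting of Theorem 2, let $(X,V,\widetilde Y)$ be such that $X$ has its true law and $V$ has a conditional density given $X$ that is bounded by $B$. Suppose that*
$$\Pr(\widetilde Y>\cdot\mid X,V)=S_{\gamma_0}(V\Lambda(\cdot)),$$
*where $\Lambda$ is a baseline with $\frac12\le\Lambda(y_0)\le2$, $\Lambda(y)\le U$ and $S_{\gamma_0}(V\Lambda(y_0))\in I$ almost surely. If the sample is drawn from $(X,\widetilde Y)$, then*
$$\Pr\big(|J_n(X_0)|\ge c/B\big)\ge\tfrac34(1-\xi),$$
*where $c>0$ depends only on $(U,I,\gamma_0,\xi)$.*

**Proof of Theorem 2.** Write $S=S_{\gamma_0}$ and $[a,b]=S^{-1}(I)$. By (H3), $v=r(X)$ stays in a compact subset of $(a,b)$. It suffices to construct $(V,\Lambda)$ as in Lemma 4, with $U$ fixed and $B\le C/\omega_n$, such that the law of the sample changes by at most $(1-\xi)/4$ in total variation.

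(a) Take $\Lambda=\Lambda_0$, and let $V$ be uniform on $[v-\theta,v+\theta]$ given $X$. Given $V=t$, the variable $\Lambda_0(\widetilde Y)$ has density $f_t(u)=-tS'(tu)$. The first two $t$-derivatives of $\log f_t(u)$ are $O((1+u)^{\gamma_0})$. Hence, for $|t-v|\le\theta$,
$$|\partial_t^2f_t(u)|\le C(1+u)^{2\gamma_0}\,e^{C\theta(1+u)^{\gamma_0}}f_v(u).$$
The linear term of the Taylor expansion vanishes on averaging over $t$. So for small $\theta$ the $\chi^2$ divergence per observation is at most $C\theta^4$. Take $\theta=cn^{-1/4}$ with $c$ small.

(b) We use the classical confounding of a gamma frailty with the baseline. Given $X$, let $V$ have the gamma law with shape $v/\kappa$ and scale $\kappa$. Put $\Lambda=(e^{\kappa\Lambda_0}-1)/\kappa$. Then
$$\mathbb E(e^{-V\Lambda}\mid X)=(1+\kappa\Lambda)^{-v/\kappa}=e^{-v\Lambda_0},$$
so the law of the data is unchanged.

For a small fixed $\theta$, Chernoff's bound gives $\Pr(|V-v|>\theta\mid X)\le2e^{-c_\theta/\kappa}$. This equals $2n^{-2}$ for $\kappa=c_\theta/(2\log n)$. Now condition $V$, given $X$, on $|V-v|\le\theta$. This changes the law of the sample by $O(1/n)$. The conditional density is at most $C\kappa^{-1/2}$, and $\Lambda\to\Lambda_0$ pointwise. So Lemma 4 applies for large $n$.

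(c) Let $\gamma_0=0$. We compose reciprocal Cauchy transforms, as in monotone convolution (Muraki [21]). Choose $[a',b']\subset(a,b)$ whose interior contains the closure of the range of $r$. Let $\mathcal C(z)=\int(z-t)^{-1}\sigma(dt)$, where $\sigma$ is the semicircle law on $[a',b']$. This function extends boundedly and continuously to the closed upper half-plane. Its imaginary part is negative in the open half-plane and on $(a',b')$, and zero on the rest of $\mathbb R$. Put
$$H_v(z)=z-v-\theta\big(\mathcal C(z)-\mathcal C(0)\big).$$
The function $H_v$ maps the upper half-plane into itself, and $H_v(z)\sim z$ at infinity. By Nevanlinna's representation, $1/H_v(z)=\int(z-t)^{-1}m_v(dt)$ for a probability measure $m_v$.

Fix $\theta>0$ small. A real zero of $H_v$ would lie within $O(\theta)$ of $v$, where $\operatorname{Im}H_v>0$, so there is none. By Stieltjes inversion, $m_v$ has a density supported in $[a',b']$ and bounded uniformly in $v$. Since $H_v(0)=-v$, the measure $\mu_v(dt)=(v/t)\,m_v(dt)$ is a probability. Moreover,
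$$\int\frac{\mu_v(dt)}{1+tu}=1+\frac{v}{H_v(-1/u)}=\frac1{1+v\psi(u)},\qquad \frac1{\psi(u)}:=\frac1u+\theta\big(\mathcal C(-1/u)-\mathcal C(0)\big).$$
This identity shows that $\psi$ is an increasing diffeomorphism of $[0,\infty)$. It does not depend on $v$. So $V\sim\mu_v$ and $\Lambda=\psi^{-1}\circ\Lambda_0$ leave the law of the data unchanged. As $\Lambda(y_0)=1+O(\theta)$, Lemma 4 applies with a fixed $B$.

Finally, suppose that $r$ is constant. Take $V$ independent of $X$ and uniform on a small fixed interval around $r$. Define $\Lambda$ by $\mathbb E\,S(V\Lambda)=S(r\Lambda_0)$. Again the law of the data is unchanged and $B$ is fixed. ∎

## 5. CONFIDENCE BANDS

To pass from $R^x$ to $h^x$ we need only the marginal hazard, which does not involve the curves. Let $\bar F_n$ be the empirical survival function of $Y_1,\dots,Y_n$, and put
$$b_n=n^{-1/4},\qquad \widehat g(y)=\frac{\bar F_n(y)-\bar F_n(y+b_n)}{b_n},\qquad e_n=\frac{2\delta_n}{b_n}+\frac{\ell b_n}2.$$
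Let $B_n^h(x,y)$ be the set of products of an element of $B_n(x,y)$ with an element of
$$\left[\frac{(\widehat g(y)-e_n)_+}{\bar F_n(y)+\delta_n},\ \frac{\widehat g(y)+e_n}{(\bar F_n(y)-\delta_n)_+}\right].\tag{4}$$

**Corollary 1.** *Under (H1) and (H4), for every $n$,*
$$\mathbb P\big(h^{X_0}(y)\in B^h_n(X_0,y)\ \text{for all }y\ge y_1\big)\ge1-\xi.$$
*If (H2) also holds, then $B_n^h$ satisfies the width bound of Theorem 1(ii) for $y\ge y_1$, with $C$ depending also on $\ell$.*

**Proof.** If $\vartheta_0\in\Theta_n$, then $\bar F_n$ is uniformly within $\delta_n$ of the marginal survival function. Hence $|\widehat g-g|\le e_n$ on $[y_1,\infty)$, and (4) contains $h(y)$. Coverage follows as in Theorem 1(i).

For the width, note that $e_n=O(n^{-1/4})$ and $g\le\sqrt{2\ell}$ on $[y_1,\infty)$. On the event used in Theorem 1(ii), the denominators in (4) are at least $\eta/2$. Both factors are then bounded and have length at most $C(D_n+n^{-1/4})$. ∎

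**Remark 2.** Whenever $D_n\ge n^{-1/4}$, the width is at most a constant times the error actually made. This includes the logarithmic rates usual for functional data. No undersmoothing is needed, and the preliminary estimator may be tuned by cross-validation. A semi-metric that misses part of the signal may widen the band, but does not affect its validity.

## 6. CONCLUSION

In a Box–Cox model with $\gamma_0\notin\{0,1\}$ and a bounded, non-constant covariate effect, the data bound the bias of any preliminary estimator, up to a constant factor and an additive term of order $n^{-1/4}$. For non-atomic covariates, no polynomial remainder is possible in the two most familiar members of the family.

These results have limits. They use the structure (1), which [4] does not assume and which does not include the Gaussian model of its simulation. Coverage is at a random curve, not at each fixed one. At $\gamma_0=1$ we prove only a lower bound. The constant in Lemma 1 comes from a compactness argument and is not explicit, although the band does not use it. Finally, the band is defined by an optimization over candidates, whose numerical solution we have not studied.

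## 7. APPENDIX

We first study the mixtures $M(u)=\int S_\gamma(tu)\,\mu(dt)$ in the complex domain. Let $\gamma>0$, and let $\mu\neq0$ be a finite nonnegative measure whose support has endpoints $0<t_-\le t_+<\infty$. Put
$$u=e^\zeta,\qquad z=e^{\gamma\zeta}/\gamma,\qquad \tau=t^\gamma,\qquad\tau_\pm=t_\pm^\gamma.$$
For large $\operatorname{Re}\zeta$ we have
$$S_\gamma(te^\zeta)=e^{-\tau z+\varphi(\zeta,\tau)},\qquad \varphi(\zeta,\tau)=\frac1\gamma-\tau z\Big[\big(1+\tau^{-1/\gamma}e^{-\zeta}\big)^\gamma-1\Big].\tag{5}$$
This continues $\widetilde M(\zeta)=M(e^\zeta)$ holomorphically to a right half-plane. As $\operatorname{Re}\zeta\to\infty$, the functions $\varphi$, $\partial_\tau\varphi$ and $\partial^2_\tau\varphi$ are $o(|z|)$, uniformly for $\tau\in[\tau_-,\tau_+]$. Therefore
$$\log|\widetilde M(\zeta)|\le\max_{\tau_-\le\tau\le\tau_+}(-\tau\operatorname{Re}z)+o(|z|).\tag{6}$$
In the next lemma, parts (i)–(iii) follow the classical theory of the indicator function (Levin [16]), and part (iv) uses Darboux's method.

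**Lemma 5.**

*(i) For real $\zeta\to\infty$, $\log\widetilde M(\zeta)\sim-\tau_-z$.*

*(ii) There is a sequence with $\operatorname{Re}\zeta_k\to\infty$ and $\operatorname{Im}\zeta_k\to\pi/\gamma$ along which $\log|\widetilde M(\zeta_k)|\sim\tau_+|z|$.*

*(iii) If $\widetilde M$ has no zero in some right half-plane, then $t_-=t_+$.*

*(iv) Suppose that $\gamma$ is not an integer. Let $u_0$ be real and outside $E=[-1/t_-,-1/t_+]$. Continue $M$ to $u_0$ through the upper half-plane. Then its Taylor series at $u_0$ has radius of convergence $\operatorname{dist}(u_0,E)$.*

**Proof.** (i) This follows from (5), because the integrand is positive.

(ii) The integrand now oscillates, so we choose a tilt under which $\tau$ is concentrated. Let $\mathcal L(s)=\log\int e^{s\tau}d\mu$, and let $s_k$ maximize $\mathcal L(s)-s^2/(2k)$ over $\mathbb R$. Then $m_k:=s_k/k=\mathcal L'(s_k)$ lies in $[\tau_-,\tau_+]$, so $s_k\asymp k$.

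Let $E_k$ denote expectation under the probability proportional to $e^{s_k\tau}d\mu$. Maximality of $s_k$ gives $E_ke^{\theta(\tau-m_k)}\le e^{\theta^2/(2k)}$ for all real $\theta$. Integrating against a Gaussian law in $\theta$ yields
$$E_k\,e^{\epsilon k(\tau-m_k)^2}\le(1-2\epsilon)^{-1/2}\qquad(0<\epsilon<1/2).\tag{7}$$

On the disc $|z+s_k|\le s_k/2$, regard $\zeta$ as a function of $z$, with $\arg z$ near $\pi$. By Rouché's theorem, the equation $-z+\partial_\tau\varphi(\zeta,m_k)=s_k$ has a solution $z_k$ in this disc for large $k$. It satisfies $z_k=-s_k+o(k)$. At the corresponding point $\zeta_k$, Taylor's formula gives
$$-\tau z_k+\varphi(\zeta_k,\tau)=c_k+s_k\tau+o(k)(\tau-m_k)^2$$
uniformly in $\tau$, where $c_k=-m_k(z_k+s_k)+\varphi(\zeta_k,m_k)=o(k)$. By (7) and the inequality $|e^w-1|\le e^{|w|}-1$,
$$\widetilde M(\zeta_k)=e^{c_k+\mathcal L(s_k)}(1+o(1)).$$
Since $\mathcal L(s_k)\sim\tau_+s_k$, the claim follows.

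(iii) Let $\alpha_k=\operatorname{Re}\zeta_k$. The functions
$$U_k(\omega)=\gamma e^{-\gamma\alpha_k}\log|\widetilde M(\alpha_k+\omega)|$$
are harmonic on half-planes that exhaust $\mathbb C$. They are locally uniformly bounded above by (6), and $U_k(0)\to-\tau_-$ by (i). By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function $U$ on $\mathbb C$.

By (6), $U(\omega)\le-\tau_-\operatorname{Re}e^{\gamma\omega}$ on the strip $|\operatorname{Im}\omega|<\pi/(2\gamma)$, with equality at $0$. By the maximum principle, equality holds on the strip, and hence on $\mathbb C$. Thus $U(i\pi/\gamma)=\tau_-$. By (ii), this value is also $\tau_+$.

(iv) Expand the exponential in $S_\gamma$. The $N$-th Taylor coefficient of $S_\gamma(tu)$ at $u_0$ is
$$e^{1/\gamma}\,(u_0+1/t)^{-N}\sum_{j\ge1}\frac1{j!}\Big(-\frac{(1+tu_0)^\gamma}{\gamma}\Big)^j\binom{\gamma j}N\qquad(N\ge1).$$
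We have $|\binom\gamma N|\asymp N^{-1-\gamma}$. For $2\gamma\le\alpha\le(N-1)/2$, the reflection formula gives
$$\Big|\binom\alpha N\Big|\le\mathrm B(\alpha+1,N-\alpha)\le\mathrm B(2\gamma+1,N-2\gamma)=O(N^{-1-2\gamma}).$$
The second inequality holds because this beta function is log-convex in $\alpha$ and symmetric about $(N-1)/2$. For larger $\alpha$, Cauchy's estimate gives $|\binom\alpha N|\le2^\alpha$, and the factor $1/j!$ makes the sum of these terms superexponentially small.

So the term $j=1$ dominates, uniformly in $t$. Its argument does not depend on $t$, because $1+tu_0$ has constant sign. The $N$-th coefficient of $M$ therefore has modulus of order
$$N^{-1-\gamma}\int|u_0+1/t|^{-N}\mu(dt).$$
Its $N$-th root tends to $1/\operatorname{dist}(u_0,E)$. ∎

**Proof of Lemma 2.** Let $M_j$ be the right side of the hypothesis. Put $T_j=1-\gamma_0\log M_j$ and $\rho=v_2/v_1\neq1$. Since $T_j=(1+v_j\psi)^{\gamma_0}$, we can eliminate $\psi$:
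$$T_2^{1/\gamma_0}=\rho\,T_1^{1/\gamma_0}+1-\rho.\tag{8}$$

Let $\gamma>0$, and suppose that $\widetilde M_1$ vanishes at a point $\zeta_*$ of a right half-plane on which both $\widetilde M_j$ are holomorphic. The points where $\widetilde M_1$ or $\widetilde M_2$ equals $0$ or $e^{1/\gamma_0}$ form a discrete set. Join the real axis to $\zeta_*$ by a path that avoids this set before its end and finishes with a segment. Then (8) continues analytically along the path.

Put $\omega=\zeta-\zeta_*$. As $\omega\to0$ on the path,
$$T_j=-\gamma_0n_j\log\omega+c_j+O(\omega),\tag{9}$$
where $n_1\ge1$ and $n_2\ge0$ are the orders of vanishing. In particular $|T_1|\to\infty$. By (8), there is a constant $\kappa\ne0$ such that, near the end of the path,
$$T_2=\kappa T_1\Big(1+\frac{1-\rho}{\rho}\,T_1^{-1/\gamma_0}\Big)^{\gamma_0}.$$
Hence
$$|T_2-\kappa T_1|\asymp\big|\log|\omega|\big|^{1-1/\gamma_0}.$$
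But by (9), the left side is of order $|\log|\omega||$, or of order $1$, or $O(|\omega|)$. As $1-1/\gamma_0\notin\{0,1\}$, this is a contradiction. So $\widetilde M_1$ has no zero in the half-plane, and by symmetry neither has $\widetilde M_2$. By Lemma 5(iii), each $\mu_j$ is a point mass, say at $t_j$.

If $\gamma=0$, each $M_j$ is holomorphic in $\omega=1/u$ near $0$, with a simple zero there. Then (9) holds as $\omega\downarrow0$ and gives the same contradiction. So $\gamma>0$.

Finally, $f=S_{\gamma_0}^{-1}\circ S_\gamma$ is analytic at $0$, with $f(0)=0$ and $f'(0)=1$. It satisfies $f(t_2u)=\rho f(t_1u)$. Comparing Taylor coefficients gives first $t_2=\rho t_1$, and then $f(u)=u$. Thus $\gamma=\gamma_0$. ∎

**Proof of Lemma 3.** With $s=1+x$, direct computation gives $S'(x)=-s^{\gamma-1}S(x)$ and
$$\frac{S''}{S'}(x)=\frac{\gamma-1}s-s^{\gamma-1},\qquad\frac{\dot S}{S'}(x)=\frac{s\log s}\gamma-\frac{s-s^{1-\gamma}}{\gamma^2}.\tag{10}$$
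Steps 1 and 2 show that $\nu_j$ is concentrated at $v_j$. Step 3 concludes.

*Step 1: $\gamma$ is not an integer.* Let $t_j^-$ and $t_j^+$ be the smallest and largest points of $\operatorname{supp}\nu_j\cup\{v_j\}$. Put
$$e_j^+=(t_j^+)^\gamma-v_j^\gamma,\qquad e_j^-=v_j^\gamma-(t_j^-)^\gamma.$$
By (5), (10) and the integral form of $K$, as $\operatorname{Re}\zeta\to\infty$ with $\operatorname{Im}\zeta$ bounded,
$$\log|A_j|\le\max\big(e_j^-\operatorname{Re}z,\ -e_j^+\operatorname{Re}z\big)+o(|z|).\tag{11}$$

Suppose that $e_j^+>0$. Choose $t'\in(v_j,t_j^+)$ and write
$$N_j=M+N_j^*,\qquad M(u)=\int_{t>t'}S(tu)\,\frac{\nu_j(dt)}{(t-v_j)^2}.\tag{12}$$
The remainder $N_j^*$ involves $S$, $S'$, $S''$ and $\dot S$ only at arguments $tu$ with $t\le t'$. It is therefore negligible along the sequence of Lemma 5(ii), where we get $\log|A_j|\sim e_j^+|z|$. By (11), the other index has $e^+$ at least as large. It follows that $e_1^+=e_2^+$ in all cases. In the same way, we obtain $e_1^-=e_2^-$ by splitting off $\{t<t'\}$ with $t_j^-<t'<v_j$ and using Lemma 5(i).

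Suppose that the common value $e^+$ is positive. Then $t_2^+>\max(t_1^+,v_2)$. So $N_2(u)=v_2S'(v_2u)A_1(u)$ is holomorphic in a disc about $0$ of radius larger than $1/t_2^+$. The same holds for $N_2^*$, and hence for the function $M$ in (12) with $j=2$. This contradicts Lemma 5(iv).

Suppose that the common value $e^-$ is positive. Then $t_1^-<\min(t_2^-,v_1)$. Fix $u_0<-1/t_1^-$ and continue through the upper half-plane. The function $N_1(u)=v_1S'(v_1u)A_2(u)$ is holomorphic in a disc about $u_0$ of radius larger than $|u_0|-1/t_1^-$. The same holds for the remainder of the lower splitting, and hence for the part split off. This again contradicts Lemma 5(iv). Therefore $t_j^\pm=v_j$.

*Step 2: $\gamma$ is an integer, $\gamma\ge2$.* Now $S$ is entire, and $A_1$ is holomorphic on $|u|<1/v_1$. By (10), $A_2$ is the sum of a meromorphic function and
$$\frac{d}{\gamma v_2}(1+v_2u)\log(1+v_2u).$$
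Hence $d=0$. Each $A_j$ is then meromorphic, and its only possible pole is $-1/v_j$. Since $A_1=A_2$, there is no pole. So $N_j$ vanishes to order at least $\gamma-1$ at $-1/v_j$, as does the term $\beta_juS'(v_ju)$.

If $\gamma$ is even, $S$ has a strict maximum over $\mathbb R$ at $-1$. So for $t\neq v$,
$$K(-1/v;v,t)=\frac{S(-t/v)-S(-1)}{(t-v)^2}<0.$$
If $\gamma$ is odd, then $\gamma\ge3$, $S'(-1)=S''(-1)=0$, and $S'<0$ elsewhere on $\mathbb R$. So for $t\ne v$,
$$\partial_uK(-1/v;v,t)=\frac{tS'(-t/v)}{(t-v)^2}<0.$$
In each case the expression is nonpositive at $t=v$ by continuity. For $v=v_j$, its integral against $\nu_j$ is zero. Thus $\nu_j$ is concentrated at $v_j$.

*Step 3.* Let $\sigma_j$ be the mass of $\nu_j$. With $s=1+v_ju$, (10) gives
$$v_jA_j(u)=\frac{\sigma_ju^2}2\Big(\frac{\gamma-1}s-s^{\gamma-1}\Big)+\beta_ju+d\Big(\frac{s\log s}\gamma-\frac{s-s^{1-\gamma}}{\gamma^2}\Big).$$
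The function $A_1$ is holomorphic on $|u|<1/v_1$. So for $j=2$ this expression is holomorphic at $s=0$.

Let $\mathcal T$ denote analytic continuation once around $s=0$. A power of $s$ times a holomorphic function is an eigenvector of $\mathcal T$. The function $s\log s$ is not a finite sum of eigenvectors, because $(\mathcal T-1)^2$ annihilates it and $\mathcal T-1$ does not. Hence $d=0$.

Since $\gamma>0$, the term $s^{\gamma-1}$ is $o(1/s)$. Since $\gamma\neq1$, boundedness at $s=0$ forces $\sigma_2=0$. Then $A_1=A_2$ is linear, and the same argument at $u=-1/v_1$ gives $\sigma_1=0$. ∎

**Proof of Lemma 1.** For a function $w$ on $I$, put
$$M_w(u)=Q\big[w(Z)\Phi_\gamma(u,W)\big],\qquad M^0_w(u)=Q_0\big[w(Z)\Phi_{\gamma_0}(u,W)\big].$$
Let $\psi=(M_1^0)^{-1}\circ M_1$, where the index $1$ is the constant function, and let $\delta=\|F_\vartheta-F_{\vartheta_0}\|_\infty$.

For $w=\mathbb 1\{\cdot\le z\}$ we have $|M_w(\Lambda(y))-M_w^0(\Lambda_0(y))|\le\delta$. The increments of $M^0_w$ are bounded by those of $M_1^0$, so
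$$|M_w^0(\Lambda_0(y))-M_w^0(\psi(\Lambda(y)))|\le|M_1^0(\Lambda_0(y))-M_1(\Lambda(y))|\le\delta.$$
The baseline $\Lambda$ takes every positive value. Integration by parts in $z$ therefore gives, for $w\in C^1(I)$,
$$\sup_{u>0}|M_w(u)-M_w^0(\psi(u))|\le C\|w\|_{C^1}\delta.\tag{13}$$
Comparing $F_\vartheta$ with $F_{\vartheta_0}$ as $y\to-\infty$ and at $y=y_0$ gives likewise
$$\big|(Q-Q_0)[w(Z)]\big|+\big|(Q-Q_0)[w(Z)W]\big|\le C\|w\|_{C^1}\delta.\tag{14}$$

Suppose that the lemma is false. Then there are pairs $(\vartheta_{0,k},\vartheta_k)$, at distance $\delta^{(k)}$, such that
$$\epsilon_k:=D(\vartheta_k)^2+|\gamma_k-\gamma_{0,k}|>0,\qquad D(\vartheta_{0,k})^2+\delta^{(k)}=o(\epsilon_k).$$
Since $\epsilon_k$ is bounded, $D(\vartheta_{0,k})$ and $\delta^{(k)}$ tend to $0$. Along a subsequence:

- $\gamma_{0,k}\to\gamma_*\notin\{0,1\}$ and $\gamma_k\to\gamma_\infty$;
- $Q_{0,k}$ converges weakly to the law of $(Z,Z)$, where $Z$ has a non-degenerate law $\pi$;
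- $Q_k$ converges weakly to a law $Q_\infty$, whose first marginal is $\pi$ by (14).

The limits of $M_1^0$ and $M_1$ decrease continuously and strictly from $1$ to $0$. So $\psi_k$ converges pointwise to a continuous positive function $\psi_\infty$.

*Claim 1: $\gamma_\infty=\gamma_*$, $Q_\infty$ is the law of $(Z,Z)$, and $\psi_\infty(u)=u$.*

Pass to the limit in (13) and (14). For $\pi$-almost every $z$ and all $u>0$,
$$\Phi_{\gamma_*}(\psi_\infty(u),z)=\int\Phi_{\gamma_\infty}(u,p)\,Q_\infty(dp\mid z),\qquad\int p\,Q_\infty(dp\mid z)=z.$$
As $\pi$ is non-degenerate, there are at least two such values of $z$. Lemma 2, applied to any two of them, shows that $\gamma_\infty=\gamma_*$ and that $Q_\infty(\cdot\mid z)$ is a point mass. The second identity places it at $z$. The claim follows.

*Claim 2: the first-order terms satisfy the equation of Lemma 3.*

Along a further subsequence,
$$\epsilon_k^{-1}(p-z)^2\,Q_k(dz,dp)\to\nu\ \text{ weakly},\qquad\epsilon_k^{-1}(\gamma_k-\gamma_{0,k})\to d,$$
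and
$$\nu(I^2)+|d|=1.\tag{15}$$
Define the continuous function $G_\gamma$ by
$$\Phi_\gamma(u,p)=\Phi_\gamma(u,z)+\partial_p\Phi_\gamma(u,z)(p-z)+(p-z)^2G_\gamma(u;z,p).$$
We omit the index $\gamma$ when it equals $\gamma_*$.

Fix $u>0$ and $w\in C^1(I)$, and use this expansion at $\gamma_{0,k}$. By (14), its first two terms contribute $O(\delta^{(k)})$ to $M_w(u)-M_w^0(u)$. Its last term contributes $O(D(\vartheta_{0,k})^2)$ to $M_w^0(u)$. Adding the effect of changing $\gamma_{0,k}$ to $\gamma_k$, and using Claim 1, we obtain
$$\frac{M_w(u)-M_w^0(u)}{\epsilon_k}\to\int w(z)G(u;z,p)\,\nu(dz,dp)+d\int w(z)\dot\Phi(u,z)\,\pi(dz).$$
On the other hand, (13), the mean value theorem and Claim 1 give
$$M_w(u)-M_w^0(u)=(\psi_k(u)-u)\Big(\int w(z)\,\partial_u\Phi(u,z)\,\pi(dz)+o(1)\Big)+o(\epsilon_k).$$
For $w=1$ the last integral is negative. Hence $(\psi_k(u)-u)/\epsilon_k$ converges to a finite limit $A(u)$, which is continuous in $u$.

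Let $m$ be the sum of $\pi$ and the first marginal of $\nu$. Write $\pi(dz)=q(z)\,m(dz)$ and $\nu(dz,dp)=m(dz)\,\nu_z(dp)$. Since $w$ is arbitrary, for $m$-almost every $z$ we have
$$\int G(u;z,p)\,\nu_z(dp)+d\,q(z)\,\dot\Phi(u,z)=q(z)\,A(u)\,\partial_u\Phi(u,z).\tag{16}$$
This holds first for rational $u$, and then for all $u>0$ by continuity.

Put $S=S_{\gamma_*}$, $v=S^{-1}(z)$ and $t=S^{-1}(p)$. Then
$$\partial_u\Phi(u,z)=vS'(vu),\qquad\dot\Phi(u,z)=\dot S(vu)-\frac{\dot S(v)}{S'(v)}\,uS'(vu),$$
$$G(u;z,p)=\Big(\frac{t-v}{p-z}\Big)^2\Big[K(u;v,t)-\frac{K(1;v,t)}{S'(v)}\,uS'(vu)\Big].$$
The squared factor extends to a positive continuous function on $I^2$. So when $q(z)>0$, equation (16) says that $A$ has the form of a function $A_j$ of Lemma 3, with $v_j=v$ and with the same $d$ for all such $z$. This proves Claim 2.

Since $\pi$ is non-degenerate, (16) holds at two distinct points with $q(z)>0$. Lemma 3 gives $d=0$ and $\nu_z=0$ at both, so $A=0$. Thus $\int G(u;z,p)\,\nu_z(dp)=0$ for $m$-almost every $z$ and all $u>0$. Apply Lemma 3 again, pairing such a $z$ with any other point, at which we take the measure and the coefficient $\beta$ to be zero. This gives $\nu_z=0$. Hence $\nu=0$ and $d=0$, which contradicts (15). ∎

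**Proof of Lemma 4.** Rescaling $V$ and $\Lambda$, we may assume that $\Lambda(y_0)=1$. This changes $B$ and $U$ by at most a factor $2$. Put $u=\Lambda(y)$, $M(\cdot)=\mathbb E\,S_{\gamma_0}(V\,\cdot)$ and
$$\widetilde R(t)=t(1+tu)^{\gamma_0-1}\,M(u)/|M'(u)|.$$
On $S_{\gamma_0}^{-1}(I)$ its derivative is
$$\widetilde R'(t)=(1+tu)^{\gamma_0-2}(1+\gamma_0tu)\,M(u)/|M'(u)|\ge c_0,$$
where $c_0>0$ depends only on $(U,I,\gamma_0)$.

Write $V=f(X,T)$, where $T$ is uniform and independent of $X$, and $f$ takes values in $S_{\gamma_0}^{-1}(I)$. Partition $\mathfrak F$ into $N$ sets of equal probability. Draw independent uniform variables $T_1,\dots,T_N$, and put $r_N(x)=f(x,T_j)$ on the $j$-th set. Every realization of $(r_N,\Lambda)$ satisfies (H1). So $J_n(X_0)$ covers the corresponding relative hazard with probability at least $1-\xi$.

Let $N\to\infty$ with $n$ fixed. The analogues of $M(u)$ and $M'(u)$ for $r_N$ have means $M(u)$ and $M'(u)$, and variances $O(1/N)$. Hence this relative hazard equals $\widetilde R(r_N(X_0))+o_P(1)$.

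The curves $X_0,\dots,X_{2n}$ fall in distinct sets with probability at least $1-(2n+1)^2/N$. On that event, the sample and $(X_0,r_N(X_0))$ are distributed as a sample from $(X,\widetilde Y)$ and an independent copy $(X_0,V_0)$ of $(X,V)$. Since $J_n(X_0)$ is closed, we conclude that
$$\Pr\big(\widetilde R(V_0)\in J_n(X_0)\big)\ge1-\xi$$
when the sample is drawn from $(X,\widetilde Y)$.

Given the sample and $X_0$, this event has probability at most $B|J_n(X_0)|/c_0$. Hence, for every $s>0$,
$$1-\xi\le\Pr\big(|J_n(X_0)|\ge s\big)+Bs/c_0.$$
Take $s=c_0(1-\xi)/(4B)$. ∎
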